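# The Cost of Ignoring Parking Times in Electric Vehicle Charging Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a radial distribution grid in which electric vehicles share power by weighted proportional fairness, subject to load limits and linearized voltage constraints. This rule ignores when vehicles will leave. We ask how much it loses against a scheduler that knows the entire future, when arrivals are arbitrary and performance is the geometric mean of the delivered energies, weighted by parking time. On a line, the worst-case loss is exactly a factor $1+\sqrt2$. On a tree with $n$ leaves, it is at most $(1+\sqrt2)(1+\ln n)$, and no rule that ignores parking times can avoid the logarithm. If drivers declare their parking times, an online rule reduces the factor to $O(\log\log n)$. None of these bounds depends on the number of vehicles or on the time horizon.

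## I. Introduction

When a distribution grid cannot charge all parked electric vehicles (EVs) at full speed, power must be rationed. A standard choice is proportional fairness [1], which was studied under voltage constraints in [2]. The rule is fair at every instant. A driver, however, cares about the energy in the battery at departure, and the rule treats an EV that leaves in a minute like one that stays all night.

Aveklouris, Vlasiou and Zwart [3] model such a grid as a resource-sharing network with deadlines; see also [4]. They list the neglect of deadlines as a limitation of their controls. They also observe that the invariant point of their fluid model maximizes a utility of the *delivered energy*, in which each EV counts in proportion to its parking time. Thus, in equilibrium, the rule optimizes an objective that depends on data it never uses. This paper asks how much of that optimality survives without a fluid scaling and without stationarity.

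We answer this question on every sample path. On a line, with all load and voltage constraints present, proportional fairness is within a factor $1+\sqrt2$ of the clairvoyant optimum, and this constant is sharp. On a tree, the loss is at most logarithmic in the number of leaves. We construct trees on which every rule that ignores parking times has a logarithmic loss, even if it knows all future arrivals. Last, we design a rule that knows parking times but not future arrivals, and whose loss is at most doubly logarithmic.

The closest works concern a single station. Fairness of the delivered energy is studied through a fluid model in [5]. Liu, Zhang and Zhang [6] show by a two-vehicle example that fairness in rates differs from fairness at departure. They then design deadline-aware policies that are asymptotically optimal under Poisson arrivals. We are not aware of an earlier worst-case bound on the gap between the two notions, even for one station.

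In scheduling theory, proportional fairness has been analyzed under packing constraints for completion and flow times [7], [8]. There, jobs stay until they are finished. In online fair division with general valuations, a ratio logarithmic in the number of agents is achievable with predictions, and this is nearly optimal [9]; see also [10]. Our bounds are free of the number of EVs because each EV is present during an interval.

Our upper bounds rest on two tools. The first approximates the voltage constraints by a polymatroid. It builds on the classical relation between resistor networks and random walks [11] and on the submodularity of capacities [12]. The second is a maximal inequality for polymatroids. For a single resource, it is an inequality for the minimal operator of [13], and our argument is then essentially that of Grafakos and Montgomery-Smith [14] with exponent $-1$. Maximal inequalities were used for deadline scheduling in [15].

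Section II describes the model. Section III gives the upper and lower bounds for trees, and Section IV gives the exact result for lines. Section V presents the rule with declared parking times, and Section VI concludes. Proofs are in the appendices.

## II. Model description

### A. Network and infrastructure

The network is a tree with nodes $0,1,\dots,I$, rooted at the feeder $0$, with $n$ leaves. The edge between $i$ and $j$ has resistance $R_{ij}>0$. Let $\overline R_i$ be the total resistance between $i$ and the root, and let $i\wedge l$ be the last common node of the paths from the root to $i$ and to $l$.

We use the linearized Distflow model [16] with a common voltage limit. As in [3], node loads $\Lambda_i\ge0$ respect this limit if

$$\sum_{i=1}^I \overline R_{i\wedge l}\,\Lambda_i\le\delta,\qquad l=1,\dots,I, \tag{1}$$

where $\delta>0$ is given. Node $i$ also has a load limit $M_i\in(0,\infty]$.

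### B. Model for EVs

An *instance* is a finite list of EVs. EV $k$ parks at node $i(k)\neq0$ during the interval $J_k=[a_k,a_k+D_k)$, where $0<D_k<\infty$. It has a charging requirement $B_k\in(0,\infty]$, a maximum rate $c_k\in(0,\infty]$, and a weight $w_k>0$. These data are arbitrary. In [3], blocking at full parking lots does not depend on the charging rule, so it is covered by listing only the admitted EVs.

The *capacity set* $\mathcal C$ consists of the rate vectors $p$ with $0\le p_k\le c_k$ whose loads $\Lambda_i=\sum_{k:i(k)=i}p_k$ satisfy (1) and $\Lambda_i\le M_i$. A *schedule* is a measurable function $p(t)\in\mathcal C$ with $p_k(t)=0$ for $t\notin J_k$. It delivers to EV $k$ the energy

$$E_k=\min\Big\{B_k,\int p_k(t)\,dt\Big\}.$$

### C. Charging control rules

Let $U$ be the set of EVs that are parked and not fully charged. *Proportional fairness* serves only these EVs, at the rates $p\in\mathcal C$ that maximize $\sum_{k\in U}w_k\ln p_k$. Define the prices $\pi_k=w_k/p_k$ for $k\in U$ and $\pi_k=0$ otherwise. The first-order optimality condition is

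$$\max_{x\in\mathcal C}\ \pi\cdot x=\pi\cdot p=\sum_{k\in U}w_k. \tag{2}$$

**Definition 1.** A rule is *oblivious* if its rates at time $t$ are a possibly random function of the departures up to time $t$ and of the data $(i(k),a_k,B_k,c_k,w_k)$ of all EVs, including future ones.

Proportional fairness is oblivious.

### D. Performance criterion

The long-term utility identified in [3] assigns to an EV the value $D\,u(E/D)$. For $u=w\ln$, the total is $\sum_kw_kD_k\ln(E_k/D_k)$. For a given instance, this is an increasing function of the weighted Nash welfare

$$\Phi=\prod_kE_k^{\omega_k},\qquad \omega_k=\frac{w_kD_k}{\sum_jw_jD_j}.$$

Let $\Phi^*$ be the supremum of $\Phi$ over all schedules. The *competitive ratio* of a rule on a network is the supremum of $\Phi^*/\Phi$ over all instances. For a random rule, $\Phi$ is replaced by its expectation.

## III. Bounds for general trees

Our guarantee depends on the network through one number.

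**Definition 2.** The *width* of the network is

$$\eta=\min\Big\{\sum_{l=1}^I\mu_l:\ \mu\ge0,\ \ \sum_{l=1}^I\overline R_{i\wedge l}\,\mu_l\ge\overline R_i\ \text{ for all } i\Big\}.$$

We write $\kappa=1+\ln\eta$.

Since $\overline R_{i\wedge l}\le\overline R_i$, we have $\eta\ge1$. Taking $\mu$ to be the indicator of the leaves gives $\eta\le n$.

**Theorem 1 (Guarantee for proportional fairness).** *In any instance, let $E_k$ be the energies under proportional fairness and $E_k^*$ those under any schedule.*

*(i) We have*

$$\sum_k\omega_k\frac{E_k^*}{E_k}\le(1+\sqrt2)\,\kappa. \tag{3}$$

*In particular, the competitive ratio is at most $(1+\sqrt2)(1+\ln n)$.*

*(ii) The left side of (3) is also at most $3+2\ln\Delta$, where $\Delta=\max_kD_k/\min_kD_k$.*

Inequality (3) is an approximate form of proportional fairness at departure. For example, if a schedule gives every EV in some group $x$ times as much energy, then that group accounts for at most a fraction $(1+\sqrt2)\kappa/x$ of the weighted parking time.

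The factor $\kappa$ has a geometric origin. Recall that a *polymatroid* is a set

$$\Big\{x\ge0:\ \sum_{k\in A}x_k\le f(A)\ \text{ for all }A\Big\},$$

where $f$ is nondecreasing and submodular with $f(\emptyset)=0$. A *rescaled polymatroid* is obtained by multiplying each coordinate by a positive constant.

**Proposition 1 (Polymatroid approximation).** *There is a rescaled polymatroid $\mathcal P$ with*

$$\mathcal C\subseteq\mathcal P\subseteq\kappa\,\mathcal C. \tag{4}$$

*Its restriction to a set of EVs depends only on the network and on the nodes and maximum rates of those EVs.*

The intuition for Theorem 1 is the following. For an EV that leaves uncharged, the marginal utility of energy, $w_kD_k/E_k$, is the harmonic mean of its price over its stay. At any time, a clairvoyant scheduler can serve the parked EVs for which this mean is largest. Its gain is therefore controlled by a maximal function of the prices, which we bound in Appendix A.

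**Remark 1.** The proof of (3) uses the network only through (2) and (4). If the voltage constraints are replaced by limits on the flow through each edge, the constraints are laminar and $\mathcal C$ is itself a polymatroid. The bound $1+\sqrt2$ then holds on every tree. If another load flow model gives a compact convex capacity set between $\mathcal C/\beta$ and $\mathcal C$, then (3) holds with an extra factor $\beta$.

Under voltage constraints, the logarithm cannot be avoided.

**Theorem 2 (Lower bound for oblivious rules).** *For every integer $m\ge1$, there is a network with $I=8^m$ on which every oblivious rule has competitive ratio at least*

$$\frac m{96}\ \ge\ \frac{\ln I}{200}.$$

*This holds with unit weights, without load limits, and with $\Delta=4^{m-1}$.*

Hence both parts of Theorem 1 have the right order, and in the worst case over networks, proportional fairness is optimal among oblivious rules up to a constant. By Remark 1, the logarithmic factor in Proposition 1 is also unavoidable.

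In the construction, EVs arrive in batches, each at a node where power is briefly cheap. Most members of a batch leave soon, and a few long stays carry most of its weight. An oblivious rule cannot identify those few until the cheap period is over. A branching network can repeat this at $m$ time scales simultaneously.

## IV. Explicit results under a line topology

A line has width $\eta=1$. In this case, Theorem 1 is exact.

**Proposition 2.** *On every line, for all resistances and node limits, the competitive ratio of proportional fairness equals $1+\sqrt2$. No oblivious rule has a ratio below $2$.*

So, on a line, the ratio of proportional fairness exceeds that of the best oblivious rule by less than 21%. The worst instances describe a single rush hour, in which the number of parked EVs is inversely proportional to the distance in time from the peak.

## V. Designing a control scheme with declared parking times

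Suppose now that each driver declares $D_k$ on arrival, and that nothing is known about future EVs. We use the set-aside idea of [9]: half of the capacity secures a baseline, and the other half is allocated greedily, starting from a prediction of that baseline. In [9], the predictions are supplied externally. Here, Proposition 1 lets the rule compute its own.

Number the EVs in order of arrival. The rule has three components.

1. *Baseline.* Let $q(t)$ be the proportionally fair allocation in $\mathcal P/\kappa\subseteq\mathcal C$ among all EVs parked at time $t$, whether charged or not.

2. *Prediction.* For $t\in J_k$, let $\hat q_k(t)$ be the baseline rate that EV $k$ would get if only EVs $1,\dots,k$ existed. When EV $k$ arrives, compute
$$\hat G_k=D_k\exp\Big(\frac1{D_k}\int_{J_k}\ln\hat q_k(t)\,dt\Big).$$

3. *Greedy allocation.* EV $k$ has a target $\theta_k(t)$, initially $\hat G_k$. Let $z(t)\in\mathcal C$ maximize $\sum_kw_kD_kz_k/\theta_k(t)$ among the allocations to parked EVs. A target is doubled whenever the integral of $z_k$, counted since that target was set, reaches it.

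The rule offers the rates $(q(t)+z(t))/2$. Rates are recomputed only at arrivals, departures and doublings, of which there are finitely many.

**Theorem 3 (Value of declared parking times).** *The competitive ratio of this rule is at most*

$$e\,\big(3+2\log_2(1+4\kappa)\big),$$

*which is $O(\log\log n)$ as $n\to\infty$.*

By Theorems 2 and 3, knowing the parking times of the EVs that are present reduces the order of the worst-case loss, whereas knowing all future arrivals does not.

## VI. Concluding remarks

The equilibrium optimality observed in [3] extends to all sample paths, up to a sharp constant on lines and a factor of sharp order on trees. The networks in Theorem 2 have widely varying resistances. They show what voltage constraints permit and are not meant to describe typical feeders.

Three questions remain open. We have not determined the best oblivious ratio on a line, which lies in $[2,1+\sqrt2]$. We do not know whether declared parking times allow a constant ratio on all trees. Finally, we have not estimated the factor $\beta$ of Remark 1 for the AC model.

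## References

[1] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[2] R. Carvalho, L. Buzna, R. Gibbens, and F. Kelly, "Critical behaviour in charging of electric vehicles," *New J. Phys.*, vol. 17, 2015.

[3] A. Aveklouris, M. Vlasiou, and B. Zwart, "A stochastic resource-sharing network for electric vehicle charging," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019; arXiv:1711.05561.

[4] A. Aveklouris, M. Vlasiou, and B. Zwart, "A fluid model of an electric vehicle charging network," *Stoch. Syst.*, vol. 12, 2022.

[5] M. Zeballos, A. Ferragut, and F. Paganini, "Proportional fairness for EV charging in overload," *IEEE Trans. Smart Grid*, vol. 10, 2019.

[6] J. Liu, H. Zhang, and J. Zhang, "Proportional fairness at departure: Asymptotically optimal electric vehicle charging," arXiv:2612.44775.

[7] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, vol. 65, 2018.

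[8] S. Jäger, A. Lindermayr, and B. Zondervan, "Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling," arXiv:2610.32545.

[9] S. Banerjee, V. Gkatzelis, A. Gorokh, and B. Jin, "Online Nash social welfare maximization with predictions," in *Proc. SODA*, 2022; arXiv:2008.03564.

[10] Z. Huang, M. Li, X. Shu, and T. Wei, "Online Nash welfare maximization without predictions," arXiv:2211.03077.

[11] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. MAA, 1984.

[12] G. Choquet, "Theory of capacities," *Ann. Inst. Fourier*, vol. 5, 1954.

[13] D. Cruz-Uribe and C. J. Neugebauer, "The structure of the reverse Hölder classes," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[14] L. Grafakos and S. Montgomery-Smith, "Best constants for uncentred maximal functions," *Bull. London Math. Soc.*, vol. 29, 1997.

[15] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, 2007.

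[16] M. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Del.*, vol. 4, 1989.

[17] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[18] K. Jain and V. V. Vazirani, "Eisenberg–Gale markets: Algorithms and game-theoretic properties," *Games Econ. Behav.*, vol. 70, 2010.

## Appendix A. A maximal inequality for polymatroids

Let $\mathcal P$ be a polymatroid on the set of EVs, defined by $f$. Write $|x|=\sum_kx_k$, and let $x|_A$ be the vector $x$ with the coordinates outside $A$ set to zero. We use two facts due to Edmonds [17].

**(P1)** For every vector $g$ with entries in $[0,\infty]$, the set $\{x\in\mathcal P:x\le g\}$ is a polymatroid, and all its maximal vectors have the same sum.

**(P2)** For $\pi\ge0$,
$$\sigma(\pi):=\max_{x\in\mathcal P}\pi\cdot x=\int_0^\infty f(\{k:\pi_k>s\})\,ds.$$
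For each ordering of the coordinates, a single $x\in\mathcal P$ attains the maximum for all $\pi\ge0$ that are nonincreasing along that ordering.

For a set $U$ of EVs, let $U(t)=\{k\in U:t\in J_k\}$. The first lemma extends to polymatroids the classical fact that a minimal cover by intervals covers no point more than twice.

**Lemma 1.** *For every set $U$ of EVs, there is a vector $g\ge0$ such that, for every $t$,*
$$g|_{U(t)}=b(t)+o(t),\qquad b(t),\,o(t)\in\mathcal P,\qquad |b(t)|=f(U(t)).$$

*Proof.* Given $g\ge0$, call $x\in\mathcal P$ a *base at $t$* if $x\le g|_{U(t)}$ and $|x|=f(U(t))$. There are finitely many distinct sets $U(t)$. The set of vectors $g$ that admit a base at every time is closed, and it is nonempty by (P2). Choose $g$ in this set with $|g|$ minimal.

If $g_k>0$, there is a time $t_k\in J_k$ at which every base has $x_k=g_k$. Otherwise, $g_k$ could be decreased. By (P1), every vector of $\mathcal P$ below $g|_{U(t)}$ can be increased to a base at $t$. Hence

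$$V\subseteq U(t_k)\ \text{ and }\ g|_V\in\mathcal P\quad\Longrightarrow\quad g|_{V\cup\{k\}}\in\mathcal P. \tag{5}$$

Fix $t$. Split the EVs $k\in U(t)$ with $g_k>0$ into $V^+$, those with $t_k\ge t$, and $V^-$, those with $t_k<t$. Add the members of $V^+$ one by one, in decreasing order of $t_k$. When $k$ is added, every earlier member $j$ is parked at both $t$ and $t_j$, and therefore at $t_k\in[t,t_j]$. By (5) and induction, $g|_{V^+}\in\mathcal P$. Symmetrically, $g|_{V^-}\in\mathcal P$.

Increase $g|_{V^+}$ to a base $b(t)$ at $t$. Then $o(t)=g|_{U(t)}-b(t)$ satisfies $0\le o(t)\le g|_{V^-}$, so $o(t)\in\mathcal P$. ∎

Choosing one decomposition for each distinct set $U(t)$, we may take $b$ and $o$ to be step functions. Below, $s/0=\infty$ for $s>0$.

**Lemma 2.** *Let $h:(0,\infty]\to[0,\infty)$ be nonincreasing and integrable, with $h(\infty)=0$. Let $\pi_k(t)\ge0$ be step functions that vanish outside $J_k$. Suppose that the numbers $y_k\ge0$ satisfy*

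$$\int_{J_k}h\Big(\frac{y_k}{\pi_k(t)}\Big)dt\ge D_k\qquad\text{whenever }y_k>0. \tag{6}$$

*Then every measurable $x(t)\in\mathcal P$ with $x_k=0$ outside $J_k$ satisfies*

$$\sum_ky_k\int x_k(t)\,dt\le K_h\int\sigma(\pi(t))\,dt,\qquad K_h=\int_0^\infty\big[h+(h-1)^+\big].$$

*Proof.* For $s>0$, put $U_s=\{k:y_k>s\}$ and $H^s_k(t)=h(s/\pi_k(t))$. By (6) and the monotonicity of $h$, we have $\int_{J_k}(H_k^s-1)\,dt\ge0$ for $k\in U_s$. Apply Lemma 1 to $U_s$, multiply these inequalities by $g_k$, and add them:

$$0\le\int\big(b(t)+o(t)\big)\cdot\big(H^s(t)-1\big)\,dt.$$

Since $|b(t)|=f(U_s(t))$ and $b(t),o(t)\in\mathcal P$, it follows that

$$\int f(U_s(t))\,dt\le\int\Big[\sigma\big(H^s(t)\big)+\sigma\big((H^s(t)-1)^+\big)\Big]dt. \tag{7}$$

Fix $t$, and order the coordinates so that $\pi(t)$ is nonincreasing. All the vectors $H^s(t)$ and $(H^s(t)-1)^+$ are nonincreasing along this ordering. By (P2), they share a maximizer $v\in\mathcal P$ with $\pi(t)$. The integral over $s$ of the bracket in (7) is therefore

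$$\sum_kv_k\int_0^\infty\big[h+(h-1)^+\big]\Big(\frac s{\pi_k(t)}\Big)ds=K_h\,v\cdot\pi(t)=K_h\,\sigma(\pi(t)).$$

On the other hand, $y\cdot x(t)\le\int_0^\infty f(U_s(t))\,ds$ by (P2). Integrating (7) over $s$ completes the proof. ∎

## Appendix B. Proofs

### Proof of Proposition 1

Choose units so that $\delta=1$. Let $S$ be the symmetric matrix with entries $S_{il}=\overline R_{i\wedge l}$, $i,l\ge1$. Extend vectors on $\{1,\dots,I\}$ by zero at the root, write $j\sim i$ for adjacent nodes, and define

$$(Lu)_i=\sum_{j\sim i}\frac{u_i-u_j}{R_{ij}},\qquad i\ge1.$$

Column $l$ of $S$ increases by $R_{ij}$ across each edge of the path from the root to $l$, and it is constant across all other edges. Hence $L=S^{-1}$. Moreover, $\sum_i(Lu)_i=\sum_{i\sim0}u_i/R_{0i}$.

Let $\mu$ attain the minimum in Definition 2, and put $\varphi=S\mu$. Then $\varphi_i\ge\overline R_i>0$. Let $d_i=\sum_{j\sim i}1/R_{ij}$. Define a Markov chain $X$ on $\{1,\dots,I\}$ as follows:

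- It starts at a node $i\sim0$ with probability $\varphi_i/(\eta R_{0i})$.
- From $i$, it moves to $j\sim i$ with probability $\varphi_j/(R_{ij}d_i\varphi_i)$.
- At $i$, it is killed with probability $\mu_i/(d_i\varphi_i)$.

These define probability distributions because $L\varphi=\mu$. For a function $\psi$ on the nodes, taken to be zero after killing, direct substitution gives

$$(L(\varphi\psi))_i=d_i\varphi_i\big(\psi_i-\mathbb E_i[\psi(X_1)]\big),\qquad \sum_i(L(\varphi\psi))_i=\eta\,\mathbb E[\psi(X_0)]. \tag{8}$$

For a set $A$ of nodes, put $F(A)=\eta\,\mathbb P(X\text{ visits }A)$. For each trajectory, the indicator that it visits $A$ is nondecreasing and submodular in $A$. Hence so is $F$. We compare (1) with the constraints

$$\sum_{i\in A}\varphi_i\Lambda_i\le F(A)\qquad\text{for all }A. \tag{9}$$

First, let $\Lambda\ge0$ satisfy (1), and put $\psi_i=\mathbb P_i(X\text{ visits }A)$. Then $\psi=1$ on $A$, and $\psi_i\ge\mathbb E_i[\psi(X_1)]$ for all $i$. By (8), the vector $\xi=L(\varphi\psi)$ is nonnegative with sum $F(A)$. Thus

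$$\sum_{i\in A}\varphi_i\Lambda_i\le\Lambda\cdot(\varphi\psi)=\Lambda\cdot S\xi=\xi\cdot S\Lambda\le F(A),$$

which is (9).

Conversely, let $\Lambda\ge0$ satisfy (9). Fix $l$ and put $\psi_i=S_{il}/\varphi_i\in[0,1]$. Now $L(\varphi\psi)$ is the $l$th unit vector. By (8), $\psi(X_0),\psi(X_1),\dots$ is a nonnegative supermartingale with initial mean $1/\eta$. The maximal inequality for such supermartingales gives $F(\{\psi>s\})\le\min\{\eta,1/s\}$. Therefore

$$(S\Lambda)_l=\int_0^1\sum_{i:\psi_i>s}\varphi_i\Lambda_i\,ds\le\int_0^1\min\{\eta,1/s\}\,ds=\kappa.$$

Define $\mathcal P$ in the same way as $\mathcal C$, with (9) in place of (1). The two comparisons and $\kappa\ge1$ give (4). The claim about restrictions is immediate from this definition.

It remains to show that $\mathcal P$ is a rescaled polymatroid. By (P1), the constraints (9) and $\Lambda_i\le M_i$ define a polymatroid in the variables $\varphi_i\Lambda_i$, say with function $F'$. In the variables $\varphi_{i(k)}p_k$, the same constraints define the polymatroid of the function $A\mapsto F'(\{i(k):k\in A\})$, which is nondecreasing and submodular. Adding the limits $p_k\le c_k$ gives a polymatroid again, by (P1). ∎

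### Proof of Theorem 1

Under proportional fairness, EV $k$ is parked and uncharged during $[a_k,a_k+T_k)$ for some $0<T_k\le D_k$. Its price $\pi_k(t)$ is a step function that is positive on this interval and zero elsewhere. If $T_k<D_k$, then $E_k=B_k\ge E_k^*$.

(i) Changing the unit of energy of each EV affects neither the rule nor the ratios $E_k^*/E_k$. We may thus assume that $\mathcal P$ in (4) is a polymatroid. By (2) and (4),

$$\int\sigma(\pi(t))\,dt\le\kappa\sum_kw_kT_k.$$

We apply Lemma 2 with

$$h(x)=\frac{(1+\sqrt2-x)^+}{\sqrt2},\qquad y_k=\frac{w_k}{E_k}\Big(T_k-\sqrt2\,(D_k-T_k)\Big)^+.$$

Condition (6) holds, since for $y_k>0$,

$$\int_{J_k}h\Big(\frac{y_k}{\pi_k(t)}\Big)dt\ge\frac{(1+\sqrt2)T_k-y_kE_k/w_k}{\sqrt2}=D_k.$$

Further, $K_h=\big((1+\sqrt2)^2+1\big)/(2\sqrt2)=1+\sqrt2$. Every schedule takes values in $\mathcal P$, so

$$\sum_ky_kE_k^*\le(1+\sqrt2)\,\kappa\sum_kw_kT_k. \tag{10}$$

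By the definition of $y_k$,

$$0\le w_kD_k-y_kE_k\le(1+\sqrt2)\,w_k(D_k-T_k).$$

Either $T_k=D_k$ and the middle term is zero, or $E_k^*/E_k\le1$. In both cases,

$$w_kD_k\frac{E_k^*}{E_k}\le y_kE_k^*+(1+\sqrt2)\,w_k(D_k-T_k).$$

Summing over $k$ and using (10) and $\kappa\ge1$ gives (3). The bound on the competitive ratio follows from the weighted AM–GM inequality.

(ii) Let $D_-$ and $D_+$ be the smallest and largest parking times. Put $K(x)=1/\max\{|x|,D_-\}$ for $|x|\le D_+$ and $K(x)=0$ otherwise. Then $\int K=2+2\ln\Delta$, and $1/D_k\le K(s-t)$ for $s,t\in J_k$.

If $T_k=D_k$, the Cauchy–Schwarz inequality gives $w_kD_k/E_k\le D_k^{-1}\int\pi_k(s)\,ds$. Writing $p^*$ for the other schedule and using (2), we obtain

$$\sum_{k:T_k=D_k}w_kD_k\frac{E_k^*}{E_k}\le\iint K(s-t)\,\pi(s)\cdot p^*(t)\,ds\,dt\le(2+2\ln\Delta)\sum_kw_kD_k.$$

The remaining EVs contribute at most $\sum_kw_kD_k$. ∎

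### Proof of Theorem 2

We first reduce oblivious rules to a class of deterministic schedules. Take $w_k=1$ and $B_k=c_k=\infty$; sufficiently large finite values would serve equally well. A *batch* is the set of EVs with a given node and arrival time. A schedule is *symmetric* if the parked members of each batch always receive equal rates.

**Lemma 3.** *Suppose that, in such an instance, every symmetric schedule has $\Phi\le\Phi^*/\Gamma$. Then every oblivious rule has competitive ratio at least $\Gamma$.*

*Proof.* Present the EVs to the rule under names that are permuted uniformly at random within each batch. Suppose that two members of a batch are both parked at time $t$. Exchanging their names does not change what the rule has observed by time $t$, and it exchanges their rates. Their expected rates are thus equal. As $\mathcal C$ is convex, the expected rates form a symmetric schedule.

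Since $\Phi$ is concave in the energies, Jensen's inequality gives $\mathbb E[\Phi]\le\Phi^*/\Gamma$. The same bound then holds for some fixed naming, and $\Phi^*$ does not depend on the naming. ∎

*The network.* A *block of order $r$*, where $0\le r\le m$, is an interval $[\alpha,\alpha+4^r)\subseteq[0,4^m)$ with $\alpha$ a multiple of $4^r$. For such a block $Q$ and an existing node $v_0$, define recursively what it means to *graft $Q$ at $v_0$*:

- Attach to $v_0$ a path of new nodes $v_1,\dots,v_{4^r}$. We call it a *spine* with block $Q$, order $r$, and end $v_{4^r}$. Give $v_j$ the label $a(v_j)=\alpha+j-1$.
- For each block $Q'\subsetneq Q$, with left endpoint $\alpha+j$, graft $Q'$ at $v_j$.

The network is obtained by grafting $[0,4^m)$ at the root. Note that labels increase strictly along every path away from the root.

A spine is *open at $t$* if its block contains $t$. By induction, a graft of a block of order $r$ that contains $t$ has $1+\sum_{j<r}2^j=2^r$ open spines. One of them has order $r$, and $2^{r-j-1}$ have order $j$ for each $j<r$.

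A label $a$ occurs once on each spine that is open at time $a$. So each of the $4^m$ labels is carried by $2^m$ nodes, and $I=8^m$. Likewise, at least $4^m2^{m-r-1}$ nodes lie on spines of order $r$.

Take $\delta=1$, $M_v=\infty$, and resistances such that $\overline R_v=2^{m\,a(v)}$ for $v\ne0$. From now on, we multiply all rates and energies at node $v$ by $\overline R_v$, which does not change $\Phi/\Phi^*$. In the variables $x_v=\overline R_v\Lambda_v$, constraint (1) reads

$$\sum_v\frac{\overline R_{v\wedge l}}{\overline R_v}\,x_v\le1.$$

The coefficient of $x_v$ is $1$ if $v$ is on the path from the root to $l$, and at most $2^{-m}$ otherwise. This has two consequences.

**(a)** For feasible loads, the sum of $x_v$ along any path from the root is at most $1$.

**(b)** It is feasible to put $x_v=1/2$ at all nodes with a given label and zero elsewhere. Indeed, a path contains at most one of these $2^m$ nodes, and the others contribute at most $1/2$ in total.

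*The instance.* Let $\nu=2^m$. Consider a node $v$ among the first three quarters of the nodes of a spine of order $r\ge1$. A batch of $\nu$ EVs arrives at $v$ at time $a(v)$. Their parking times lie in $\{1,4,\dots,4^{r-1}\}$, and exactly $\nu2^{-j}$ of them are at least $4^j$, for $0\le j<r$. All these stays are contained in the block of the spine.

The EVs with parking time $4^j$ have total parking time $\nu2^{j-1}$ if $j<r-1$, and $\nu2^{r-1}$ if $j=r-1$. The total parking time $W_v$ of the batch therefore satisfies

$$\nu2^{r-1}\le W_v\le\tfrac34\,\nu2^r. \tag{11}$$

Summing over all batches gives

$$W:=\sum_vW_v\ge\sum_{r=1}^m\tfrac34\cdot4^m2^{m-r-1}\cdot\nu2^{r-1}=\tfrac3{16}\,m\,\nu^2\,4^m. \tag{12}$$

*A good schedule.* During $[a(v),a(v)+1)$, give the batch at $v$ the total rate $1/2$, divided in proportion to the parking times. This is feasible by (b), and it delivers $E_k^*=D_k/(2W_v)$.

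For $j\ge1$, the EVs with parking time $4^{r-1-j}$ carry at most a fraction $2^{-j-1}$ of $W_v$. Since $\sum_{j\ge1}j2^{-j-1}=1$, the geometric mean of the parking times in the batch, with weights $D_k/W_v$, is at least $4^{r-2}$. By (11), the corresponding mean of the energies $E_k^*$ is at least

$$\frac{4^{r-2}}{2W_v}\ge\frac{W_v}{18\nu^2}. \tag{13}$$

*Symmetric schedules.* Let $\rho_v(t)$ be the common rate of the parked members of the batch at $v$, and let it be zero if there are none. Suppose that some member is parked at time $t$. Let $j\ge0$ be the least integer with $t-a(v)<4^j$. Then $j<r$, and $x_v(t)=\nu2^{-j}\rho_v(t)$.

For each $j'<j$, the block of order $j'$ containing $t$ starts strictly after $t-4^{j'}\ge a(v)$. It is therefore grafted on the spine of $v$, at $v$ or further from the root. Counting the spine of $v$ as well, $v$ lies on the paths from the root to the ends of at least $1+\sum_{j'<j}2^{j'}=2^j$ open spines.

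Adding the inequalities (a) over the ends of all $2^m$ open spines yields $\sum_v\nu\rho_v(t)\le2^m$, that is, $\sum_v\rho_v(t)\le1$. Put $e_v=\int\rho_v(t)\,dt$. Then $\sum_ve_v\le4^m$, and no EV at $v$ receives more than $e_v$. By (13), the AM–GM inequality and (12),

$$\frac\Phi{\Phi^*}\le\prod_v\Big(\frac{18\nu^2e_v}{W_v}\Big)^{W_v/W}\le\frac{18\nu^2}W\sum_ve_v\le\frac{96}m.$$

Lemma 3 completes the proof, since $96\ln8<200$. ∎

### Proof of Proposition 2

The upper bound is Theorem 1 with $\eta=1$. For the lower bounds, place all EVs at one node, with $w_k=1$ and $B_k=c_k=\infty$. In suitable units, the only constraint is $\sum_kp_k\le1$.

Fix a large integer $N$ and put $\nu=N!$. Define the integers $m_b=\nu/(b(b+1))$ for $1\le b<N$ and $m_N=\nu/N$. Then $\sum_{j\ge b}m_j=\nu/b$.

*Proportional fairness.* Let $u=\sqrt2-1$. Class $b$ consists of $m_b$ EVs with stay $[-ub,b)$ and $m_b$ EVs with stay $[-b,ub)$. For almost every $t$ with $|t|<uN$, the number of parked EVs is

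$$\frac\nu{\lceil|t|\rceil}+\frac\nu{\lceil|t|/u\rceil}\ge\frac{\nu(1+u)}{|t|+1}.$$

The rule shares power equally, and $(1+u^2)/(2(1+u))=u$. An EV of class $b\le uN$ therefore receives at most

$$\int_{-ub}^b\frac{|t|+1}{\nu(1+u)}\,dt=\frac{ub^2+b}\nu.$$

A second schedule gives all power during $[b-1,b)$ to the first half of class $b$, and all power during $[-b,1-b)$ to the second half, shared equally. It delivers $1/m_b\ge b^2/\nu$ to each EV of class $b<N$.

Mix the second schedule and the proportionally fair one with coefficients $1-\varepsilon$ and $\varepsilon$, and fix $b_0\ge1$. Relative to proportional fairness, the mixture multiplies every energy by at least $\varepsilon$. For $b_0\le b\le uN$, it multiplies the energies of class $b$ by at least $(1-\varepsilon)/(u+1/b_0)$.

The total weight of class $b$ is proportional to $bm_b/\nu$, which equals $1/(b+1)$ for $b<N$ and $1$ for $b=N$. Hence the classes $b_0\le b\le uN$ carry a share of the weight that tends to $1$ as $N\to\infty$. The competitive ratio is thus at least $(1-\varepsilon)/(u+1/b_0)$. Letting $\varepsilon\to0$ and $b_0\to\infty$ gives $1/u=1+\sqrt2$.

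*Oblivious rules.* Now let class $b$ consist of $m_b$ EVs with stay $[0,b)$. All EVs form one batch, so no symmetric schedule gives any EV more than equal sharing of all power does. For $b<N$, equal sharing delivers

$$\int_0^b\frac{\lceil t\rceil}\nu\,dt=\frac1{2m_b}.$$

Serving class $b$ alone during $[b-1,b)$ delivers twice as much. The same mixing argument and Lemma 3 give the lower bound $2$. ∎

### Proof of Theorem 3

As before, we may assume that $\mathcal P$ is a polymatroid. Let $p^*$ be any schedule, with energies $E_k^*$. Put

$$G_k=D_k\exp\Big(\frac1{D_k}\int_{J_k}\ln q_k(t)\,dt\Big),\qquad Y_k=\int z_k(t)\,dt.$$

By Jensen's inequality, the rule delivers

$$E_k\ge\min\{B_k,(G_k+Y_k)/2\}. \tag{14}$$

*Step 1: $G_k\le\hat G_k$.* On a polymatroid, adding users does not increase any proportionally fair rate. This is known [7], [18], and we recall the argument. Let $f$ define $\mathcal P/\kappa$, and let $x$ and $x'$ be the allocations for sets $U\subseteq U'$. For $c>0$, put

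$$A=\{j\in U:x_j\le cw_j\},\qquad A'=\{j\in U':x'_j\le cw_j\}.$$

These are upper level sets of the respective prices. By (2), applied to $\mathcal P/\kappa$, and (P2), we have $\sum_Ax_j=f(A)$ and $\sum_{A'}x'_j=f(A')$. Submodularity gives

$$\sum_{A\setminus A'}x'_j\le f(A\cup A')-f(A')\le f(A)-f(A\cap A')\le\sum_{A\setminus A'}x_j.$$

Since $x'_j>x_j$ on $A\setminus A'$, this set is empty. Taking $c=x_k/w_k$ shows that $x'_k\le x_k$. Hence $q_k\le\hat q_k$ and $G_k\le\hat G_k$.

*Step 2: the predictions are accurate on average.* Fix $t$, and renumber the EVs parked at $t$ as $1,2,\dots$, keeping their order. Let $x^k$ be the baseline allocation among the first $k$ of them, so that $x^k_k=\hat q_k(t)$. Put $V_k=\sum_{j\le k}w_j\ln x_j^k$ and $V_0=0$. By $\ln x\le x-1$ and (2),

$$V_{k-1}-V_k+w_k\ln x_k^k=\sum_{j<k}w_j\ln\frac{x_j^{k-1}}{x_j^k}\le\sum_{j<k}w_j\frac{x_j^{k-1}}{x_j^k}-\sum_{j<k}w_j\le w_k.$$

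Summing over the parked EVs gives $\sum_kw_k\ln(\hat q_k(t)/q_k(t))\le\sum_kw_k$. Integrating over $t$, we obtain

$$\prod_k(\hat G_k/G_k)^{\omega_k}\le e. \tag{15}$$

*Step 3: there are few doublings on average.* Apply Lemma 2 with $h(x)=(1-\ln x)^+$, $\pi_k=w_k/q_k$ on $J_k$, and $y_k=w_kD_k/G_k$. Condition (6) holds because $\ln y_k$ is the average of $\ln\pi_k$ over $J_k$. We have $K_h=e+1<4$, and (2) gives $\int\sigma(\pi(t))\,dt=\kappa\sum_kw_kD_k$. Taking $x=z$ in the lemma yields

$$\sum_k\omega_k\frac{Y_k}{G_k}\le4\kappa.$$

If the target of EV $k$ is doubled $n_k$ times, then $Y_k\ge(2^{n_k}-1)\hat G_k$. By Step 1, its final target $\bar\theta_k=2^{n_k}\hat G_k$ satisfies

$$\bar\theta_k\le\hat G_k+Y_k\le\frac{\hat G_k}{G_k}(G_k+Y_k). \tag{16}$$

In particular, $n_k\le\log_2(1+Y_k/G_k)$. By concavity, $\sum_k\omega_kn_k\le\log_2(1+4\kappa)$.

*Step 4: comparison with $p^*$.* Targets never decrease, and each value of the target contributes at most $1$ to $\int z_k/\theta_k$. By the choice of $z(t)$,

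$$\sum_k\omega_k\frac{E_k^*}{\bar\theta_k}\le\int\sum_k\omega_k\frac{p_k^*(t)}{\theta_k(t)}\,dt\le\int\sum_k\omega_k\frac{z_k(t)}{\theta_k(t)}\,dt\le1+\log_2(1+4\kappa). \tag{17}$$

If $E_k=B_k$, then $E_k^*/E_k\le1$. Otherwise, (14) and (16) give $E_k\ge\bar\theta_kG_k/(2\hat G_k)$. In both cases,

$$\frac{E_k^*}{E_k}\le\frac{\hat G_k}{G_k}\Big(1+\frac{2E_k^*}{\bar\theta_k}\Big).$$

Take the geometric mean with weights $\omega_k$. By (15), the AM–GM inequality and (17), it is at most $e\,(3+2\log_2(1+4\kappa))$. ∎
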